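\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\standardL}{[0,1]_{\textnormal{\L}}}
\newcommand{\MVN}{\mathrm{MV}_N}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\FPNP}{\mathbf{FP}^{\mathbf{NP}}}
\newcommand{\tA}{\mathcal A}
\newcommand{\tB}{\mathcal B}
\newcommand{\tM}{\mathcal M}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{A dichotomy for the MaxSAT problem\\ in the standard MV-algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum satisfiability (MaxSAT) for formulas of {\L}ukasiewicz logic over $[0,1]$ is known to be complete for $\FPNP[O(\log n)]$, with an $\NP$-complete decision version. We classify its restriction to any finite set $\Gamma$ of formulas, where instances are formed by substituting variables into members of $\Gamma$. Either both completeness results hold for the restriction, or linear programming solves it in polynomial time. In the latter case a single finite MV-chain gives the optimum of every instance. The number of truth values needed is then bounded in terms of the number $p$ of formulas in $\Gamma$ and the number $r$ of variables per formula. For fixed $r$ the bound is doubly exponential in $p$, and such growth is necessary already for $r=2$. The proof gives a dichotomy between polynomial time and $\NP$-hardness for maximum constraint satisfaction with any finite set of closed relations, of any arity, on a compact Hausdorff space.
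\end{abstract}

\section{Introduction}

Once a satisfiability problem is known to be hard, one may ask which formulas are responsible. The usual way to make this precise is to fix a finite set $\Gamma$ of formulas, and to admit in an instance only members of $\Gamma$ with variables substituted for their variables. We call such a restriction a \emph{fragment}. For Boolean maximum satisfiability, Creignou \cite{Cr} showed that each fragment is solvable in polynomial time or $\NP$-hard. Thapper and \v{Z}ivn\'y \cite{TZ} proved such a dichotomy on every finite domain, so their theorem covers each finite MV-chain.

Our semantics is the standard MV-algebra $\standardL$, whose domain is infinite. Satisfiability in this algebra is $\NP$-complete by a theorem of Mundici \cite{Mu}. Hanikov\'a, Many\`a and Vidal \cite{HMV} reduced the decision version of maximum satisfiability to satisfiability. They concluded that the decision version is $\NP$-complete, and that computing the optimum is complete for $\FPNP[O(\log n)]$ under metric reductions \cite[Corollary 4.2 and Theorem 4.5]{HMV}. Lapenta and Napolitano \cite{LN} proved the weighted problem complete for $\FPNP$, and also treated satisfaction up to a rational threshold. Hardness is known for particular classes of clauses as well \cite{EA}, \cite[Theorem 3.6]{HMV}. The lower bound for the optimum in \cite{HMV} comes from clauses on which the real-valued and the Boolean optimum agree. In general, however, the instances of a fixed fragment may need unbounded denominators, and then no finite-domain theorem applies directly.

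This paper strengthens the completeness theorem of \cite{HMV} to a classification of all fragments. For every finite $\Gamma$, one of two things happens (Theorem~\ref{t_main}).
\begin{itemize}
\item The three completeness results just mentioned hold already for $\Gamma$, and the optimum is $\NP$-hard to approximate within some constant factor.
\item The optimum, even with weights, is computable in polynomial time. Moreover, one map from $[0,1]$ to a finite MV-chain preserves the satisfaction of all formulas in $\Gamma$, and the size of its range is bounded independently of their lengths.
\end{itemize}
Thus reduction to a single finite chain, whose difficulties are discussed in \cite[Section 5]{HMV}, is available throughout the tractable side of the dichotomy.

Apart from the upper bounds on complexity and the passage to rational values, all we use about $\standardL$ is that formulas define closed relations on a compact space. We therefore prove a dichotomy for maximum constraint satisfaction in that generality (Theorem~\ref{t_compact}). For ordinary constraint satisfaction, infinite domains yield problems of every complexity \cite{BG}. Earlier results on optimization over infinite domains include tractable classes of piecewise linear homogeneous cost functions \cite{BMV}, and dichotomies for cost functions definable from the rational order \cite{BBS} and for the resilience of digraph queries \cite{BS}. We know of no earlier classification that covers all finite sets of {\L}ukasiewicz formulas.

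Our main new step shows that, in the absence of a vertex cover gadget, the domain retracts onto a finite set of bounded size (Theorem~\ref{t_finite}). From there we apply \cite{TZ} and \cite{KTZ}. Several tools are adapted from earlier work. Minimal retracts of compact structures go back to Taylor \cite{Ta}. Orienting two-element sets so that all cost functions become submodular is a device of Takhanov \cite{Tk} and of Kolmogorov and \v{Z}ivn\'y \cite{KZ}, and the minimizers of expressible unary functions are central to \cite{TZ}. Our Lemma~\ref{l_rectangle} was suggested by the hardness of ``four-legged'' path queries, due to Amarilli et al.\ \cite{AGMMM}.

The paper is structured as follows. Section~\ref{s_prelim} formulates the problems and states the results we rely on. Section~\ref{s_faces} constructs a core and studies the sets of minimizers of cost functions in it. Section~\ref{s_hard} derives hardness from a condition on two-element sets of this kind. Section~\ref{s_finite} shows that the core is finite when the condition fails. Section~\ref{s_class} gives the classification, an explicit criterion for fragments given by one formula, and a lower bound on the number of truth values.

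\section{Preliminaries and problem formulations}
\label{s_prelim}

Formulas are built from variables using $\neg$ and $\oplus$, interpreted in $\standardL$ by $\neg a=1-a$ and $a\oplus b=\min(1,a+b)$. The connectives $\odot,\to,\vee,\wedge$ are the usual abbreviations. An assignment \emph{satisfies} a formula if it gives it the value $1$. We write $\sharp(\varphi)$ for the number of occurrences of variables in $\varphi$, with abbreviations expanded, and $\MVN$ for the subalgebra on $\{0,\frac1N,\dots,1\}$.

Let $\Gamma$ be a finite nonempty set of formulas. A \emph{$\Gamma$-instance} is a finite multiset of formulas, each obtained from a member of $\Gamma$ by substituting variables, not necessarily distinct, for its variables.

\medbreak\noindent
{\bf MaxSAT-OPT}$(\Gamma)$\\
{\bf Instance:} a $\Gamma$-instance $\langle\varphi_1,\dots,\varphi_m\rangle$.\\
{\bf Output:} the largest number of its formulas satisfied by one assignment in $\standardL$.
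\medbreak

\noindent
The problem {\bf MaxSAT-DEC}$(\Gamma)$ asks whether this number is at least a given integer. In {\bf WMaxSAT-OPT}$(\Gamma)$ the formulas carry positive integer weights, written in binary, and the satisfied weight is maximized.

The class $\FPNP$ consists of the functions computable in polynomial time with an $\NP$ oracle. For $\FPNP[O(\log n)]$ the number of queries is logarithmic in the input length. A \emph{metric reduction} of $f$ to $g$ is a pair of polynomial-time functions with $f(x)=h_2(x,g(h_1(x)))$. Hardness for function classes always refers to these reductions. Krentel \cite{Kr} proved that Boolean MaxSAT for clauses is complete for $\FPNP[O(\log n)]$, and that its weighted version is complete for $\FPNP$.

A \emph{template} $\tA=(A;R_1,\dots,R_p)$ is a nonempty set with finitely many relations of positive arity. It is \emph{compact} if $A$ carries a compact Hausdorff topology in which all $R_i$ are closed. An \emph{atom} is an expression $R_i(t_1,\dots,t_k)$ whose arguments are variables, possibly repeated. In an atom \emph{with parameters}, arguments may also be elements of $A$. The problem {\bf MaxCSP}$(\tA)$ asks for the largest number of simultaneously satisfiable atoms in a given multiset of atoms without parameters. It too has a decision version and a weighted version.

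The template $\tA_\Gamma$ has domain $[0,1]$ and, for each $\varphi\in\Gamma$, the relation formed by the tuples satisfying $\varphi$. It is compact because the connectives are continuous, and {\bf MaxCSP}$(\tA_\Gamma)$ is just {\bf MaxSAT-OPT}$(\Gamma)$.

A \emph{homomorphism} of templates maps each relation into the corresponding relation. Two templates are \emph{equivalent} if there are homomorphisms in both directions. Equivalent templates give the same optimum on every weighted instance.

From now on, letters such as $a,b,x,y$ may stand for tuples. The \emph{cost} $\chi_X$ of a set or atom $X$ is $0$ where $X$ holds and $1$ elsewhere. A function on $A^n$ is \emph{expressible} if it has the form
\[
f(x)=q_0+\min_y\sum_{i=1}^m q_i\,\chi_{P_i}(x,y),
\]
where the $P_i$ are atoms with parameters, the $q_i$ are rational, and $q_1,\dots,q_m\geq0$. Such a function takes finitely many values. Expressible functions are closed under sums, nonnegative rational multiples, adding rational constants, adding dummy variables, fixing variables, and minimizing over variables.

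A $k$-ary \emph{symmetric fractional polymorphism} of a finite template $\tB$ is a probability distribution on operations $g\colon B^k\to B$, each invariant under permutations of its arguments, such that
\begin{equation}\label{e_fpol}
\mathbb E\,\chi_R\bigl(g(t_1,\dots,t_k)\bigr)\leq\frac1k\sum_{j=1}^k\chi_R(t_j)
\end{equation}
for each relation $R$ and all tuples $t_j$ of its arity. Here $g$ acts coordinatewise.

\begin{definition}
A template is \emph{tame} if it is equivalent to a finite template with a binary symmetric fractional polymorphism. A set $\Gamma$ is tame if $\tA_\Gamma$ is.
\end{definition}

\begin{example}
Let $\Gamma=\{x,\ \neg x,\ x\to(y\oplus y)\}$. The map fixing $0$ and sending $(0,1]$ to $1$ is a homomorphism of $\tA_\Gamma$ onto its restriction to $\{0,1\}$. There the uniform distribution on $\min$ and $\max$ satisfies \eqref{e_fpol}, so $\Gamma$ is tame. Note that homomorphisms need not be continuous.
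\end{example}

We use two theorems on finite domains, stated here for costs of relations.

\begin{theorem}[{\cite[Theorem 5]{KTZ}}]\label{t_ktz}
If a finite template has a binary symmetric fractional polymorphism, then it has one of every arity $k\geq2$, and the basic linear programming relaxation gives the exact optimum of every weighted instance. In particular, the optimum is computable in polynomial time.
\end{theorem}

\begin{theorem}[{\cite[Theorem 5]{TZ}}]\label{t_tz}
Let $\tB$ be a finite template whose endomorphisms are all injective. Suppose that no expressible function on $B^2$ has a set of minimizers of the form $\{(a,b),(b,a)\}$ with $a\neq b$. Then $\tB$ has a binary symmetric fractional polymorphism.
\end{theorem}

The hypothesis in \cite{TZ} is that the operations in the support of any unary fractional polymorphism are injective. For costs of relations these operations are endomorphisms, so our hypothesis implies it.

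\section{Cores and faces}
\label{s_faces}

A \emph{primitive} formula is an existentially quantified finite conjunction of atoms with parameters. A \emph{positive} formula is a finite disjunction of primitive ones. We use the same words for the sets they define. If $f$ is expressible, then the sets $\{f<t\}$ and $\{f\leq t\}$ are positive: take the disjunction over the possible choices of atoms that are required to hold.

Let $P(x,z)$ be an atom without parameters, where $x=(x_1,\dots,x_n)$ and $z=(z_1,\dots,z_k)$ are disjoint tuples of variables. Not all of them need occur, and $k=0$ is allowed. The sets
\[
P^c=\{a\mid P(a,c)\}
\]
are called \emph{slices}. Their union over all $c$ is the primitive set $\dom P$. We call $P$ and its slices \emph{simple} if one variable $x_j$ fills a nonempty set of argument positions, and the other positions are filled by $z_1,\dots,z_k$ in this order. For $p$ relations of arity at most $r$, there are at most $p2^r$ simple atoms for each $j$.

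The next lemma collects properties of minimal retracts (cf.\ \cite{Ta}). We include a proof.

\begin{lemma}\label{l_core}
Every compact template $\tA$ has an endomorphism $e=e\circ e$ such that the template $\tM$ induced on $M=e(A)$ has the following properties.
\begin{itemize}
\item[(i)] Every endomorphism of $\tM$ is an automorphism.
\item[(ii)] Every family of positive subsets of $M^n$ with the finite intersection property has nonempty intersection.
\item[(iii)] For distinct $a,b\in M^n$, some simple slice contains $a$ and not $b$.
\item[(iv)] Let $c$ be a tuple of distinct elements of $M$, and let $\theta(z)$ be a positive formula without parameters that is false at $c$. Then there is a finite set $\Delta(z,z')$ of atoms without parameters which has a solution with $z=c$, and all of whose solutions in $\tM$ falsify $\theta(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
The endomorphisms of $\tA$ form a closed subset $E$ of the compact space $A^A$, and $f\mapsto f\circ g$ is continuous for each fixed $g$. By compactness and Zorn's lemma, there is a minimal nonempty closed $I\subseteq E$ with $E\circ I\subseteq I$. A compact Hausdorff semigroup with continuous right multiplications contains an idempotent \cite{El}. Choose an idempotent $e\in I$.

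(i) Let $h$ be an endomorphism of $\tM$. Then $h\circ e=(h\circ e)\circ e\in I$, and minimality gives $E\circ(h\circ e)=I$. Hence $g\circ h\circ e=e$ for some $g\in E$, and the restriction of $e\circ g$ to $M$ is a left inverse of $h$. A monoid in which every element has a left inverse is a group.

(ii) Consider a set of atoms with parameters from $M$, in any number of variables, whose finite subsets are satisfiable in $\tM$. By Tychonoff's theorem it is satisfiable in $\tA$, and by applying $e$, in $\tM$. Now extend the given family to an ultrafilter. Each member of the family includes a primitive set in the ultrafilter. Rename the quantified variables in the definitions of these sets apart, and apply the preceding observation to their atoms.

(iii) It suffices to treat $n=1$. Suppose that every simple slice containing $a$ contains $b$. Then replacing all occurrences of $a$ by $b$ in a tuple preserves each relation. This gives a noninjective endomorphism, contrary to (i).

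(iv) Take a variable $z_a$ for each $a\in M$, and identify $z$ with the variables indexed by $c$. The \emph{diagram} of $\tM$ consists of the atoms $R(z_{a_1},\dots,z_{a_k})$ with $(a_1,\dots,a_k)\in R$. Its solutions are the endomorphisms, so by (i) none of them satisfies $\theta$. By the observation in (ii), each disjunct of $\theta$ is inconsistent with a finite part of the diagram. Let $\Delta$ be the union of these parts.
\end{proof}

We call $\tM$ a \emph{core} of $\tA$; it is equivalent to $\tA$. Until the end of Section~\ref{s_finite}, we fix a compact template $\tA$ with a core $\tM$, and all sets and functions are taken in $\tM$.

\begin{definition}
A \emph{basic face} is the set of minimizers of an expressible function on some $M^n$. A \emph{face} is a nonempty intersection of any family of basic faces in $M^n$. An \emph{edge} is a face with exactly two elements.
\end{definition}

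Basic faces are positive sets. We write $\argmin_F f$ for the set of minimizers of $f$ on $F$.

\begin{lemma}\label{l_faces}
Let $f$ be expressible.
\begin{itemize}
\item[(i)] Nonempty primitive sets are basic faces. So are finite products, projections and nonempty finite intersections of basic faces. If $B$ is a basic face of the appropriate arity, then $\argmin_Bf$ is a basic face, and $x\mapsto\min_{y\in B}f(x,y)$ is expressible.
\item[(ii)] If $F$ is a face and a positive set $X$ is disjoint from $F^k$, then $X$ is disjoint from $B^k$ for some basic face $B\supseteq F$.
\item[(iii)] Singletons are faces. So are finite products, projections and nonempty intersections of faces, and the set $\argmin_Ff$ for any face $F$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a primitive set, add the costs of its atoms and minimize over the quantified variables. Since expressible functions have finite range, each basic face $B$ has an expressible \emph{penalty}, a function that is $0$ on $B$ and at least $1$ elsewhere. Products and intersections are obtained by adding penalties, and projections by minimizing them. For the last two claims, add to $f$ a multiple of the penalty with a factor exceeding $\max f-\min f$.

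(ii) By (i), the basic faces $B\supseteq F$ are closed under finite intersections. The sets $B^k$ are positive and their intersection is $F^k$. Apply Lemma~\ref{l_core}(ii).

(iii) Singletons are faces by Lemma~\ref{l_core}(iii). Products and intersections are immediate. Let $\pi$ be a projection, and suppose that $a\in\pi(B)$ for every basic face $B\supseteq F$. The fibres $\{y\mid(a,y)\in B\}$ are positive and have the finite intersection property, so $a\in\pi(F)$. Thus $\pi(F)$ is the intersection of the basic faces $\pi(B)$. Finally, (ii) gives a basic face $B\supseteq F$ disjoint from $\{f<\min_Ff\}$, and then $\argmin_Ff=F\cap\argmin_Bf$.
\end{proof}

A vertex of a polytope that is not optimal for a linear function can be improved along an edge. The following lemma is the analogue we need.

\begin{lemma}\label{l_edge}
Let $F$ be a face, $U$ a slice meeting $F$, and $a\in F\setminus U$. Then $\{a,b\}$ is an edge for some $b\in F\cap U$.
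\end{lemma}

\begin{proof}
Consider the faces included in $F$ that contain $a$ and meet $U$. By Lemma~\ref{l_core}(ii), the intersection of a chain of such faces is again such a face. Let $G$ be a minimal one.

Take $y\in G\setminus\{a\}$ and a slice $V$ containing $a$ but not $y$. The face $G\cap V$ is smaller than $G$, so it misses $U$. Hence $\chi_U+\chi_V\geq1$ on $G$, with equality exactly on $G\cap(U\cup V)$. This set is therefore a face. It contains $a$ and meets $U$, so it equals $G$, and in particular $y\in U$. We have shown that $G\setminus\{a\}\subseteq U$. Fix one slice $V$ as above; then $G\cap V=\{a\}$.

Suppose that $b,b'$ are distinct elements of $G\setminus\{a\}$, and let $W$ be a slice containing $b$ but not $b'$. If $a\in W$, then $G\cap W$ contradicts minimality. If $a\notin W$, then $\chi_V+\chi_W$ is at least $1$ on $G$, and takes the values $1,1,2$ at $a,b,b'$. Its set of minimizers on $G$ again contradicts minimality. So $|G|=2$.
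\end{proof}

\section{A condition for hardness}
\label{s_hard}

An \emph{arc} is an ordered pair $(a_0,a_1)$ such that $\{a_0,a_1\}$ is an edge. We consider arcs in all powers $M^n$ together.

\begin{definition}
Arcs $(a_0,a_1)$ and $(b_0,b_1)$ are \emph{linked} if some expressible $f$ satisfies
\begin{equation}\label{e_link}
f(a_0,b_0)+f(a_1,b_1)<f(a_0,b_1)+f(a_1,b_0).
\end{equation}
An edge $\{a,b\}$ is \emph{twisted} if $(a,b)$ and $(b,a)$ are linked.
\end{definition}

By Lemma~\ref{l_core}(iii), every rational-valued function on an edge extends to an expressible function. Two tables $(f(a_i,b_j))_{i,j}$ with the same difference between the sides of \eqref{e_link} differ by a function of $i$ plus a function of $j$. So for linked arcs, after scaling $f$ and adding such functions, we may prescribe \emph{any} rational table that satisfies \eqref{e_link}.

\begin{lemma}\label{l_orient}
If no edge is twisted, then one can choose one of the two arcs of each edge so that the following holds. Writing $a\prec a'$ when $(a,a')$ is chosen, every expressible $f$ satisfies
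\begin{equation}\label{e_sub}
f(a,b)+f(a',b')\leq f(a,b')+f(a',b)\qquad\text{whenever $a\prec a'$ and $b\prec b'$.}
\end{equation}
\end{lemma}

\begin{proof}
Being linked is symmetric, and is preserved when both arcs are reversed. We show that it is transitive. Suppose $f(a_i,b_j)=|i-j|$ and $g(b_j,c_k)=|j-k|$ for $i,j,k\in\{0,1\}$. The positive set
\[
\bigcup_{i,k}\{y\mid f(a_i,y)+g(y,c_k)<|i-k|\}
\]
misses $\{b_0,b_1\}$, so it misses some basic face $B\supseteq\{b_0,b_1\}$. The function $\min_{y\in B}(f(x,y)+g(y,z))$ is expressible, and its value at $(a_i,c_k)$ is $|i-k|$. Thus $(a_0,a_1)$ and $(c_0,c_1)$ are linked.

It follows that ``linked or equal'' is an equivalence relation on arcs. Reversal is an involution on its classes, and it fixes no class, as no edge is twisted. Choose one class from each pair. If \eqref{e_sub} failed, then $(a,a')$ would be linked to $(b',b)$, and both arcs of $\{b,b'\}$ would be chosen.
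\end{proof}

\begin{theorem}\label{t_hard}
Suppose that some edge is twisted. Then {\bf MaxCSP}$(\tA)$ is hard for $\FPNP[O(\log n)]$, its decision version is $\NP$-hard, and its weighted version is hard for $\FPNP$. Moreover, for some $\varepsilon>0$ it is $\NP$-hard to approximate the unweighted optimum within a factor $1-\varepsilon$.
\end{theorem}

\begin{proof}
We may work in $\tM$. Let $\{a,b\}$ be twisted. Take a slice $U$ containing $b$ but not $a$, and an expressible $f$ with
\[
f(a,a)=f(a,b)=f(b,a)=0,\qquad f(b,b)=1.
\]
The positive set $\{f<0\}\cup(\{f<1\}\cap U^2)$ misses $\{a,b\}^2$, so it misses $B^2$ for some basic face $B\supseteq\{a,b\}$. Add to $f$ a large multiple of the penalty of $B$ in each argument. The four displayed values do not change, and now $f\geq0$ everywhere and $f\geq1$ on $U^2$.

Next we remove the parameters, much as for finite cores. List those of $f$ and $U$ without repetition as a tuple $c$, and replace them by variables $z$. The slice becomes an atom $U(x,z)$. After clearing denominators and dropping the constant term, the definition of $f$ becomes a multiset $J(x,y,t,z)$ of atoms without parameters. Let $j(x,y,z)$ be the least number of violated atoms of $J$ over all values of $t$. There is an integer $s\geq0$ such that
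\[
j(a,a,c)=j(a,b,c)=j(b,a,c)=s,
\]
and such that the following holds for $z=c$:
\begin{equation}\label{e_sound}
\text{for all $x,y$:}\quad j(x,y,z)\geq s,\quad\text{and}\quad j(x,y,z)\geq s+1\ \text{ if $U(x,z)$ and $U(y,z)$.}
\end{equation}
The negation of \eqref{e_sound} is equivalent to a positive formula $\theta(z)$ without parameters. Take $\Delta(z,z')$ from Lemma~\ref{l_core}(iv).

Let $G=(V,E)$ be a graph with positive integer vertex weights $w_v$, and let $\tau(G)$ be the least weight of a vertex cover. Put $W=\max_vw_v$ and $T=Ws|E|+\sum_vw_v+1$. The instance $I_G$ consists of
\begin{itemize}
\item the atom $U(x_v,z)$ with weight $w_v$, for each $v\in V$;
\item the atoms of $J(x_u,x_v,t_{uv},z)$ with weight $W$, for each $uv\in E$, taken in one order;
\item the atoms of $\Delta(z,z')$ with weight $T$.
\end{itemize}
We claim that the least violated weight in $I_G$ is $Ws|E|+\tau(G)$.

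Given a vertex cover, satisfy $\Delta$ with $z=c$, put $x_v=a$ on the cover and $x_v=b$ elsewhere, and choose each $t_{uv}$ optimally. The violated weight is $Ws|E|$ plus the weight of the cover. This is less than $T$, so every optimal assignment satisfies $\Delta$, and hence its value of $z$ satisfies \eqref{e_sound}. For such an assignment, let $C$ be the set of vertices $v$ for which $U(x_v,z)$ fails, and let $\ell$ be the number of members of $E$ not covered by $C$. The violated weight is at least $Ws|E|+W\ell+\sum_{v\in C}w_v$. Adding to $C$ one endpoint of each uncovered member of $E$ gives a cover of weight at most $W\ell+\sum_{v\in C}w_v$. This proves the claim.

For unit weights, repeating atoms turns $I_G$ into an unweighted instance with $O(|V|+|E|)$ atoms. Thus the decision version is $\NP$-hard. For suitable constants $d$ and $\delta>0$, it is $\NP$-hard to approximate $\tau(G)$ within an additive error $\delta|V|$ on graphs of degree at most $d$ \cite{PY,ALMSS}. On these graphs $I_G$ has $O(|V|)$ atoms, which gives the statement on approximation.

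Finally, take an instance of weighted Boolean MaxSAT. Form the usual graph with one vertex for each occurrence of a literal, weighted as its clause. Join two occurrences if they lie in the same clause or are complementary. The optimum of the instance is the largest weight of an independent set, namely $\sum_vw_v-\tau(G)$. Together with the claim, this is a metric reduction. Unweighted instances give unit weights, so both statements on function classes follow from \cite{Kr}.
\end{proof}

\section{Reduction to finitely many values}
\label{s_finite}

Throughout this section, assume that no edge is twisted, and fix $\prec$ as in Lemma~\ref{l_orient}. We do not assume that $\prec$ is transitive. Reversing all chosen arcs preserves \eqref{e_sub}, so each statement below has a dual.

Our aim is to cover the complement of each relation by a bounded number of rectangles that are disjoint from the relation. We start by giving signs to tuples in the complement.

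\begin{definition}
Let $P(x,z)$ be an atom without parameters. A pair $(a,c)$ is a \emph{gap} of $P$ if $P(a,c)$ fails, but $P(a',c)$ and $P(a,c')$ hold for some $a'$ and $c'$.
\end{definition}

By Lemma~\ref{l_edge}, we can choose these $a'$ and $c'$ so that $\{a,a'\}$ and $\{c,c'\}$ are edges. We call any such $a'$ a \emph{left repair}, and any such $c'$ a \emph{right repair}, of the gap.

\begin{lemma}\label{l_sign}
Every gap $(a,c)$ of $P$ is of exactly one of two kinds:
\begin{itemize}
\item \emph{sign $+$:} $a'\prec a$ for all left repairs, and $c\prec c'$ for all right repairs;
\item \emph{sign $-$:} $a\prec a'$ for all left repairs, and $c'\prec c$ for all right repairs.
\end{itemize}
If $(a,c)$ is a gap of sign $+$, then so is $(b,c)$ whenever $a\prec b$, and so is $(a,d)$ whenever $d\prec c$.
\end{lemma}

\begin{proof}
Write $f=\chi_P$. For any repairs $a'$ and $c'$,
\[
f(a,c)+f(a',c')\geq1>0=f(a,c')+f(a',c).
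\]
By \eqref{e_sub}, exactly one of $a\prec a'$ and $c\prec c'$ holds. The two repairs can be varied independently, which gives the first statement.

Let $(a,c)$ have sign $+$, with repairs $a'\prec a$ and $c\prec c'$. If $a\prec b$, then \eqref{e_sub} gives $1+f(b,c')\leq f(b,c)$. So $P(b,c')$ holds and $P(b,c)$ fails. Thus $(b,c)$ is a gap with right repair $c'$, and its sign is $+$. If $d\prec c$, then \eqref{e_sub} gives $f(a',d)+1\leq f(a,d)$. Thus $(a,d)$ is a gap with left repair $a'$, and its sign is $+$.
\end{proof}

The next lemma serves in place of the common lower bounds that a lattice would provide.

\begin{lemma}\label{l_path}
Let $V_i=P_i^{c_i}$, for $1\leq i\leq k$, be slices in $M^n$ with a common element. Let $b\in\dom P_i$ for all $i$. Then there is a finite sequence
\[
b=b_0\succ b_1\succ\dots\succ b_s\prec b_{s+1}\prec\dots\prec b_t\in V_1\cap\dots\cap V_k,
\]
where $0\leq s\leq t$. Dually, there is such a sequence that first ascends and then descends.
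\end{lemma}

\begin{proof}
Fix $d\in\bigcap_iV_i$. The set $D=\bigcap_i\dom P_i$ is a face containing $b$ and $d$. If $y\in D\setminus V_i$, then $(y,c_i)$ is a gap of $P_i$. Say that $y$ is \emph{above} $V_i$ if this gap has sign $+$, and \emph{below} $V_i$ if it has sign $-$.

Start at $y=b$. If $y$ is above some $V_i$, then Lemma~\ref{l_edge} gives an edge from $y$ to some $y'\in D\cap V_i$, and necessarily $y'\prec y$. By Lemma~\ref{l_sign}, if $y'$ is above $V_j$, then so is $y$. Hence moving to $y'$ decreases the number of indices $j$ for which the current point is above $V_j$. After finitely many steps we reach a point $b_s\in D$ that is above none of the slices.

We now find a face containing $b_s$ and $d$ in which no point is above any $V_i$. If $b_s\in V_i$, put $W_i=V_i$. Otherwise, take a right repair $c_i'\prec c_i$ of the gap $(b_s,c_i)$, and put
\[
W_i=P_i^{c_i}\cup P_i^{c_i'}.
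\]
This is a face, being a projection of the face $P_i\cap(M^n\times\{c_i,c_i'\})$. For every $y\in W_i\setminus V_i$, the gap $(y,c_i)$ has the right repair $c_i'$, so its sign is $-$. Therefore $F=\bigcap_iW_i\subseteq D$ is as required.

Continue from $y=b_s$. If $y\in F$ lies outside some $V_i$, apply Lemma~\ref{l_edge} to $V_i$ and the face $F\cap\bigcap_{j:\,y\in V_j}V_j$, which contains $y$ and $d$. We obtain $y'\in F$ lying in $V_i$ and in every $V_j$ that contains $y$. Since $y$ is below $V_i$, we have $y\prec y'$. After at most $k$ steps we are in all the slices.
\end{proof}

The \emph{profile} of $a\in M$ is the set of simple atoms $P(x,z)$, with $x$ a single variable, such that $a\in\dom P$. The profile of a tuple is the list of profiles of its entries. If tuples $b$ and $d$ have the same profile, and $P^c$ is a simple slice containing $d$, then $b\in\dom P$.

We shall also use the following consequence of Lemma~\ref{l_core}(ii) and (iii): if $d$ lies outside a positive set $X$, then finitely many simple slices containing $d$ have an intersection disjoint from $X$.

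\begin{lemma}\label{l_rectangle}
Let $R$ be a relation of $\tM$ of arity $k\geq2$, viewed as a subset of $M\times M^{k-1}$ by singling out any one position. Let $(a,b)$ and $(c,d)$ be gaps of $R$ of the same sign. Suppose that $a$ and $c$ have the same profile, and that $b$ and $d$ have the same profile. Then $(a,d)\notin R$.
\end{lemma}

\begin{proof}
By duality, assume that the sign is $+$. Suppose that $R(a,d)$ holds. We first find $u,v\in M$ such that
\begin{equation}\label{e_step}
u\prec v,\qquad (u,b)\text{ is a gap of sign $+$},\qquad (u,d)\in R,\qquad (v,d)\notin R.
\end{equation}
Let $d'\succ d$ be a right repair of $(c,d)$. Consider the slice $\{x\mid R(x,d')\}$, together with finitely many simple slices containing $c$ whose intersection misses $\{x\mid R(x,d)\}$. All these slices are simple and contain $c$. As $a$ has the profile of $c$, Lemma~\ref{l_path} gives a sequence
\[
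a=a_0\prec\dots\prec a_s\succ\dots\succ c^*
\]
with $(c^*,d')\in R$ and $(c^*,d)\notin R$. The pair $(c^*,d)$ is a gap with right repair $d'$, so it has sign $+$. By Lemma~\ref{l_sign}, applied from $c^*$ upwards, $(a_s,d)\notin R$. Since $(a_0,d)\in R$, there is $i<s$ with $(a_i,d)\in R$ and $(a_{i+1},d)\notin R$. The same lemma, applied from $a$ upwards, shows that $(a_i,b)$ is a gap of sign $+$. So $u=a_i$ and $v=a_{i+1}$ satisfy \eqref{e_step}.

Now we work in $M^{k-1}$. Consider the slice $\{y\mid R(u,y)\}$, together with finitely many simple slices containing $d$ whose intersection misses $\{y\mid R(v,y)\}$. They all contain $d$. The tuple $b$ lies in the domain of the first atom because $(a,b)$ is a gap, and in the domains of the others because it has the profile of $d$. Lemma~\ref{l_path} gives a sequence
\[
b\succ\dots\succ w\prec\dots\prec d^*
\]
with $(u,d^*)\in R$ and $(v,d^*)\notin R$.

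Put $\delta(y)=\chi_R(v,y)-\chi_R(u,y)$. Since $u\prec v$, inequality \eqref{e_sub} says that $y\prec y'$ implies $\delta(y)\geq\delta(y')$. Hence $\delta(w)\geq\delta(d^*)=1$, and so $(u,w)\in R$. But Lemma~\ref{l_sign}, applied from $b$ downwards, shows that $(u,w)$ is a gap. This is a contradiction.
\end{proof}

For positive integers $p$ and $r$, put
\[
q=2^{p2^r},\qquad \kappa(p,r)=q\cdot4^{\,prq^{r-1}}.
\]

\begin{theorem}\label{t_finite}
Let $\tM$ be a core of a compact template with $p$ relations of arity at most $r$. If no edge is twisted, then $|M|\leq\kappa(p,r)$.
\end{theorem}

\begin{proof}
There are at most $q$ profiles of elements. For a gap $(a,b)$ as in Lemma~\ref{l_rectangle}, let its \emph{type} consist of the relation, the position singled out, the sign, and the profile of $b$. There are at most $2prq^{r-1}$ types. Label each $a\in M$ with its profile and the set of types of all gaps $(a,b)$. There are at most $\kappa(p,r)$ labels, so it suffices to show that elements $a,c$ with the same label are equal.

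We claim that replacing $a$ by $c$ in one position of a tuple preserves every relation $R$. For unary $R$, membership is recorded in the profile. Otherwise, single out the position, and suppose that $(a,d)\in R$ and $(c,d)\notin R$. The profiles agree, so $c\in\dom R$, and $(c,d)$ is a gap. The labels agree, so there is a gap $(a,b)$ of the same type. Lemma~\ref{l_rectangle} now gives $(a,d)\notin R$, a contradiction.

Applying the claim one position at a time, we see that every simple slice containing $a$ contains $c$. By Lemma~\ref{l_core}(iii), $a=c$.
\end{proof}

\section{Classification of fragments}
\label{s_class}

\subsection{The dichotomy}

\begin{lemma}\label{l_tame}
A compact template with core $\tM$ is tame if and only if no edge in any power of $\tM$ is twisted.
\end{lemma}

\begin{proof}
Suppose that no edge is twisted. Then $M$ is finite by Theorem~\ref{t_finite}. If an expressible $f$ had the set of minimizers $\{(a,b),(b,a)\}$ with $a\neq b$, then the projection $\{a,b\}$ would be an edge, and $f$ would show it to be twisted. So Theorem~\ref{t_tz} applies to $\tM$.

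Conversely, let $\sigma\colon\tM\to\tB$ and $\rho\colon\tB\to\tM$ be homomorphisms, where $\tB$ is finite and has a binary symmetric fractional polymorphism. As $\rho\circ\sigma$ is injective, $M$ is finite. Homomorphisms do not increase costs. Hence replacing each operation $g$ by $\rho(g(\sigma(x),\sigma(y)))$ yields a binary symmetric fractional polymorphism of $\tM$. For each $g$ in its support, $x\mapsto g(x,x)$ is an endomorphism by \eqref{e_fpol}, and so an automorphism. Composing $g$ with its inverse, we may assume that $g(x,x)=x$.

Inequality \eqref{e_fpol} now holds for atoms with parameters. It is preserved by nonnegative combinations, adding constants and minimization, so it holds for all expressible functions. Let $\{a,b\}$ be an edge. It is a basic face because $M$ is finite, and applying \eqref{e_fpol} to its penalty shows that $g(a,b)\in\{a,b\}$ for each $g$ in the support. If the edge were twisted, there would be an expressible $f$ with $f(a,b)=f(b,a)=0$ and $f(a,a)=f(b,b)=1$. Since $g(a,b)=g(b,a)$, inequality \eqref{e_fpol} for the tuples $(a,b)$ and $(b,a)$ would read $1\leq0$.
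\end{proof}

\begin{theorem}\label{t_compact}
Let $\tA$ be a compact template with $p$ relations of arity at most $r$.
\begin{itemize}
\item[(i)] If $\tA$ is tame, then it retracts onto at most $\kappa(p,r)$ elements, and weighted {\bf MaxCSP}$(\tA)$ is solvable in polynomial time by linear programming.
\item[(ii)] If $\tA$ is not tame, then all the hardness statements of Theorem~\ref{t_hard} hold.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{l_tame} and Theorems~\ref{t_finite} and~\ref{t_ktz}. Part (ii) follows from Lemma~\ref{l_tame} and Theorem~\ref{t_hard}.
\end{proof}

We return to {\L}ukasiewicz logic and prove the main result.

\begin{theorem}\label{t_main}
Let $\Gamma$ be a set of $p$ formulas, each with at most $r$ distinct variables and with $\sharp(\varphi)\leq L$. Put $\kappa=\kappa(p,r)$.
\begin{itemize}
\item[(i)] If $\Gamma$ is tame, then {\bf WMaxSAT-OPT}$(\Gamma)$ is solvable in polynomial time. Moreover, there are $N\leq L^\kappa$ and a map $h\colon[0,1]\to\MVN$ with at most $\kappa$ values such that, whenever an assignment $v$ satisfies a formula of a $\Gamma$-instance, so does $h\circ v$. In particular, every $\Gamma$-instance has the same optimum in $\MVN$ as in $\standardL$.
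\item[(ii)] If $\Gamma$ is not tame, then {\bf MaxSAT-DEC}$(\Gamma)$ is $\NP$-complete, {\bf MaxSAT-OPT}$(\Gamma)$ is complete for $\FPNP[O(\log n)]$, and {\bf WMaxSAT-OPT}$(\Gamma)$ is complete for $\FPNP$. For some $\varepsilon>0$ depending on $\Gamma$, approximating {\bf MaxSAT-OPT}$(\Gamma)$ within a factor $1-\varepsilon$ is $\NP$-hard.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t_compact} to $\tA_\Gamma$. The upper bounds in (ii) hold for unrestricted instances \cite{HMV,LN}: one guesses the formulas to be satisfied, uses \cite{Mu} for their conjunction, and finds the optimum by binary search.

It remains to construct $h$. Let $e$ retract $\tA_\Gamma$ onto a core $\tM$ with $m\leq\kappa$ elements. The diagram of $\tM$ is a $\Gamma$-instance in $m$ variables, all of whose formulas are satisfied by some $v\in[0,1]^m$. For each subformula $\alpha\oplus\beta$ in it, impose one of the conditions $\alpha+\beta\leq1$ and $\alpha+\beta\geq1$ that holds at $v$. By induction, under these conditions each subformula $\psi$ is an affine function with integer coefficients, whose linear part has $\ell_1$-norm at most $\sharp(\psi)$. Add the bounds $0\leq x_i\leq1$ and the requirement that each formula of the diagram have value $1$.

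This defines a nonempty polytope all of whose points satisfy the diagram. A vertex of it solves a nonsingular $m\times m$ integer system whose rows have $\ell_1$-norm at most $L$. Let $N$ be the absolute value of the determinant. Hadamard's inequality gives $N\leq L^m$, and by Cramer's rule the vertex has all its coordinates in $\MVN$. It is therefore a homomorphism from $\tM$ to $\tA_\Gamma$ with values in $\MVN$. Let $h$ be its composition with $e$.
\end{proof}

\begin{example}
Let $\Gamma$ consist of the $\vee$-clauses with one or two literals in the variables $x,y$. Any map onto $\{0,1\}$ fixing both endpoints is a retraction of $\tA_\Gamma$, and the two-element template is its own core. The cost of $x\vee y$ shows that the edge $\{0,1\}$ is twisted. Thus Theorem~\ref{t_main} includes Theorem 3.6 of \cite{HMV}, as well as the lower bounds in Corollary 4.2 and Theorem 4.5 of that paper.
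\end{example}

For one formula the criterion becomes explicit. The finite-domain counterpart of the next statement is due to Jonsson, Krokhin and Kuivinen \cite{JKK}.

\begin{corollary}
The set $\{\varphi(x_1,\dots,x_k)\}$ is tame if and only if $\varphi$ is unsatisfiable or $\varphi(x,\dots,x)$ is satisfiable in $\standardL$. In all other cases Theorem~\ref{t_main}(ii) applies.
\end{corollary}

\begin{proof}
In either of the two cases the template is equivalent to a one-element template. Conversely, let $\varphi$ be satisfiable, and let $\tB=(B;R)$ witness tameness. We may assume $k\geq2$. By Theorem~\ref{t_ktz}, $\tB$ has a $k$-ary symmetric fractional polymorphism. Apply it to the $k$ cyclic shifts of a tuple in $R$. Each result is a constant tuple, and the expected cost is at most $(k-1)/k<1$. So $R$ contains a constant tuple, and its image in $[0,1]$ satisfies $\varphi$.
\end{proof}

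\subsection{The number of truth values}

For fixed $r$ we have $\kappa(p,r)=2^{2^{O(p)}}$. We show that doubly exponential growth cannot be avoided. The operations in the proof are modelled on the $1$-defect chains of \cite{JKT}.

\begin{theorem}
For each $s\geq1$ there is a tame set $\Gamma$ of $4s+2$ formulas, each in at most two variables, such that every endomorphism of $\tA_\Gamma$ takes at least $2^{2^{s-1}}$ values.
\end{theorem}

\begin{proof}
Let $Y=\{0,1\}^s$. Call a vector even or odd according to its number of ones, and let $Y_0$ be the set of even vectors. Let $D$ be the set of triples $(y,z,X)$ with $y,z\in Y$ and $X\subseteq Y_0$. Equip $D$ with the $4s$ unary relations $y_j=i$ and $z_j=i$, for $1\leq j\leq s$ and $i\in\{0,1\}$. Add two binary relations: for $u=(y,z,X)$ and $u'=(y',z',X')$, let
\[
R(u,u')\iff y\notin Y_0\setminus X',\qquad\qquad S(u,u')\iff z\notin X'.
\]
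An endomorphism preserves the first two components, because of the unary relations. For $y\in Y_0$ and $u=(y,y,\emptyset)$, the atoms $R(u,u')$ and $S(u,u')$ say that $y\in X'$ and $y\notin X'$, respectively. Hence the third component is preserved too, and the only endomorphism is the identity.

Define commutative operations $\sqcap,\sqcup$ on $Y$ as follows.
\begin{itemize}
\item If $y=y'$, or if both vectors are odd, then $y\sqcap y'$ and $y\sqcup y'$ are their lexicographic minimum and maximum.
\item If exactly one is even, then $y\sqcap y'$ is the odd one and $y\sqcup y'$ is the even one.
\item If they are even and distinct, flip in both the first coordinate where they differ. Take the lexicographic minimum and maximum of the two resulting odd vectors.
\end{itemize}
We claim that the uniform distribution on the componentwise operations $(\sqcap,\sqcup,\cap)$ and $(\sqcup,\sqcap,\cup)$ satisfies \eqref{e_fpol}. In each coordinate, $\sqcap$ and $\sqcup$ together return the two input bits, which settles the unary relations. For $R$, write $f(y,X)=1$ if $y\in Y_0\setminus X$, and $f(y,X)=0$ otherwise. We need
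\[
f(y\sqcap y',X\cap X')+f(y\sqcup y',X\cup X')\leq f(y,X)+f(y',X').
\]
If $y=y'$, equality holds. If $y$ is even and $y'$ is odd, the left side is $f(y,X\cup X')\leq f(y,X)$; the opposite case is symmetric. In the remaining cases both output vectors are odd, so the left side is $0$. The inequality for $S$ follows by replacing $X$ and $X'$ by their complements in $Y_0$.

Identify $D$ with a set of rationals in $[0,1]$. By McNaughton's theorem \cite{Mc}, for integers $i,N$ the function $\max(0,1-|Nx-i|)$ is defined by a formula. Using $\wedge$ and $\vee$, each of our $4s+2$ finite relations is therefore exactly the set of tuples satisfying some formula. Let $\Gamma$ consist of these formulas. Points outside $D$ occur in no relation, so $\tA_\Gamma$ retracts onto $D$ and is tame. Every endomorphism of $\tA_\Gamma$ maps $D$ into itself, and hence fixes it pointwise. Finally, $|D|\geq2^{2^{s-1}}$.
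\end{proof}

\section{Concluding remarks}

Over $\standardL$, a fragment of MaxSAT given by finitely many formulas either has the full complexity established in \cite{HMV,LN}, or is a finite-valued problem solved by linear programming. Theorem~\ref{t_compact} also gives a dichotomy between polynomial time and $\NP$-hardness when the formulas of $\Gamma$ are required to reach fixed thresholds, as in \cite{LN}, or when further continuous connectives are added.

The reduction to finitely many values does use closedness. Suppose that a formula counts as satisfied whenever its value is positive. Then $(x\odot\neg y)\oplus(y\odot\neg x)$ expresses $x\neq y$. The resulting maximization problem is trivial, yet its template is not equivalent to a finite one. We make no claim about a dichotomy for this notion of satisfaction, or for arbitrary subalgebras of $\standardL$.

Our algorithms and reductions are for a fixed $\Gamma$. We leave open whether tameness is decidable when a finite set of formulas is given as input.

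\end{document}
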